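\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\pto}{\xrightarrow{\mathbb P}}
\newcommand{\Z}{\mathcal Z}
\newcommand{\ac}{A^{\mathrm{cnt}}_*}
\newcommand{\am}{A^{\mathrm{avg}}_*}
\newcommand{\hc}{h_{\mathrm{cnt}}}
\newcommand{\hm}{h_{\mathrm{avg}}}
\DeclareMathOperator{\Var}{Var}

\makeatletter
\renewcommand{\paragraph}{%
  \@startsection{paragraph}{4}%
  \z@{0.6\baselineskip}{-\fontdimen2\font}%
  {\normalfont\normalsize\bfseries}%
}
\makeatother

\title[A Short Proof of the Count-Correction Threshold]{One Score Level Suffices: A Short Proof \\ of the Sharp Retrieval Threshold for \\ Count-Corrected Attention}
\author{Claude}
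\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Count correction divides each attention weight by the size of the token's cluster. Park proved that, against $e^{\alpha_1d}$ correlated Gaussian clusters, the best achievable retrieval threshold is $\sqrt{2\alpha_1}$, that exactly one fixed temperature attains it, and that a data-dependent temperature does no better.

We give a short proof of the full theorem. The fractions of tokens above a given score level in the different clusters are independent numbers in $[0,1]$. One application of Chebyshev's inequality to their sum bounds the softmax denominator from below at all temperatures, and a first moment gives the matching upper bound. Uniqueness of the best temperature follows by completing a square in the classical free energy, which we also derive.

The threshold argument allows arbitrary cluster sizes and arbitrary dependence inside clusters. It extends to non-Gaussian scores, including bounded increments, which the original analysis excludes.
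\end{abstract}

\maketitle

\section{Introduction}
A large group of similar tokens can draw attention away from a relevant item through its size alone. Count correction removes this advantage by giving every group the same prior mass. The question is then how high the relevant item must score, and whether tuning the temperature to the observed scores can lower that requirement.

Park \cite[Theorem~3]{park} answers this for one softmax step with about $e^{\alpha_1d}$ Gaussian clusters. The normalized signal must reach $\sqrt{2\alpha_1}$, however the temperature is chosen. The proof there obtains a variational formula for the free energy by binning the scores, solves it with Lagrange multipliers, and differentiates each branch of the solution. To pass from one temperature to all of them, it finds the limits of the mean and maximum scores, proves locally uniform convergence, and treats small, intermediate, and large inverse temperatures separately.

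We prove the same statement (Theorem~\ref{thm:main}) without these steps. Below the threshold, the distractors that outscore the relevant item have diverging total prior mass, and no temperature can reverse the order of two scores. Each cluster contributes at most one unit to that mass, so its variance is at most its mean, whatever the correlation inside a cluster. This settles every assertion about adaptive temperatures with no free energy at all. The free energy enters only the assertion that the best fixed temperature is unique, and we include a short derivation of it (Theorem~\ref{thm:free}). The same tools recover the comparison with averaging (Theorem~\ref{thm:avg}) and extend the threshold to general independent clusters (Theorem~\ref{thm:general}). No result of \cite{park} is used in any proof.

\paragraph{Relation to prior work.} The model and the statements of Theorems~\ref{thm:main} and~\ref{thm:avg} are Park's, and we know of no other proof of Theorem~\ref{thm:main}. Our success bound is the first-moment calculation of \cite[Proposition~4]{park}. Lucibello and M\'ezard \cite{lm} earlier studied retrieval among exponentially many independent patterns through the random energy model. Bounding an exponential sum by a tail count is Chernoff's inequality for an empirical law; it is the reason that entropic value-at-risk dominates value-at-risk \cite{evar}. Park identifies the optimized threshold as an entropic value-at-risk \cite[Appendix~E]{park}, but does not derive its limit that way. Hayase and Karakida \cite{hk} also control softmax denominators by counting high scores.

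Theorem~\ref{thm:free} is the two-level case of the free energy of Derrida's generalized random energy model \cite{derrida,ccp,bk}, and our derivation uses known devices. The lower bound is the exceedance counting described by Kistler \cite[Sections~1.1.1 and~1.2.1]{kistler}. The upper bound uses fractional moments, as is common for directed polymers \cite{lacoin}; see \cite{gs} for related variational bounds. Kistler explains that a second moment which ignores the hierarchy fails to reach the maximum score. Our observation is that it does reach the count-correction threshold, and that it then controls every temperature at once.

\section{Model and elementary bounds}
Fix $\alpha_1,\alpha_2>0$ and $0<\rho<1$, and put
\[
 \alpha=\alpha_1+\alpha_2,\qquad c=\sqrt{2\alpha_1}.
\]
The distractors form $M_d=\lceil e^{\alpha_1d}\rceil$ clusters of $m_d=\lceil e^{\alpha_2d}\rceil$ tokens, and $d\to\infty$. Token $j$ of cluster $a$ has score
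\begin{equation}
 X_{aj}=U_a+V_{aj},\qquad U_a\sim N(0,\rho d),\quad V_{aj}\sim N(0,(1-\rho)d),
 \label{eq:model}
\end{equation}
with all $U_a$ and $V_{aj}$ independent. In particular, the clusters are independent and every score is $N(0,d)$. The planted score $X_*$ satisfies $X_*/d\pto s\in\R$ and may depend on the distractors in any way. For an inverse temperature $\beta>0$, the distractor weight, its corrected version, and the corrected planted mass are
\begin{equation}
 \Z_d(\beta)=\sum_{a,j}e^{\beta X_{aj}},\qquad
 D_d(\beta)=\frac{\Z_d(\beta)}{m_d},\qquad
 \ac(\beta)=\frac1{1+e^{-\beta X_*}D_d(\beta)}.
 \label{eq:mass}
\end{equation}
A method \emph{retrieves} if its planted mass tends to one in probability, and \emph{fails} if that mass tends to zero in probability. We write \emph{w.h.p.} for ``with probability tending to one.'' All $o(\cdot)$ terms are deterministic.

\paragraph{Three standard estimates.} First, if $Y\sim N(0,w_dd)$ with $w_d\to w>0$, then for fixed $t>0$,
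\begin{equation}
 \E e^{tY}=e^{wt^2d/2+o(d)},\qquad
 \Prob\{Y\ge wtd\}=e^{-wt^2d/2+o(d)}.
 \label{eq:gauss}
\end{equation}
The tail estimate follows from $(2\pi)^{-1/2}e^{-(z+1)^2/2}\le\Prob\{N(0,1)\ge z\}\le e^{-z^2/2}$ for $z\ge0$. Second, by Markov's inequality, nonnegative variables $R_d$ satisfy
\begin{equation}
 R_d\le d\,\E R_d\quad\text{w.h.p.}
 \label{eq:markov}
\end{equation}
Third, if $W$ is a sum of independent variables $W_a\in[0,1]$, then $\Var W\le\sum_a\E W_a^2\le\E W$. Chebyshev's inequality therefore gives
\begin{equation}
 \Prob\{W<\tfrac12\E W\}\le 4/\E W.
 \label{eq:cheb}
\end{equation}

\section{Exact thresholds at a fixed temperature}
Write $x_+=\max(x,0)$ and define
\begin{equation}
 f(\beta;a,w)=a+\frac w2\Big[\beta^2-\big(\beta-\sqrt{2a/w}\big)_+^2\Big].
 \label{eq:rem}
\end{equation}
This equals $a+w\beta^2/2$ up to $\beta=\sqrt{2a/w}$ and $\beta\sqrt{2aw}$ afterwards. The free energy $F(\beta)$ of \cite{park} is $f(\beta;\alpha,1)$ when $\rho\le\alpha_1/\alpha$, and $f(\beta;\alpha_1,\rho)+f(\beta;\alpha_2,1-\rho)$ otherwise. To treat both regimes together, introduce the freezing points
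\[
 (\tau_1,\tau_2)=
 \begin{cases}
 \big(\sqrt{2\alpha},\ \sqrt{2\alpha}\big),&\rho\le\alpha_1/\alpha,\\[2pt]
 \big(\sqrt{2\alpha_1/\rho},\ \sqrt{2\alpha_2/(1-\rho)}\big),&\rho>\alpha_1/\alpha.
 \end{cases}
\]
In either regime,
\begin{equation}
 c<\tau_1\le\tau_2,\qquad
 \rho\tau_1^2+(1-\rho)\tau_2^2=2\alpha,\qquad
 \rho\tau_1^2\le2\alpha_1\ \text{ with equality if }\tau_1<\tau_2,
 \label{eq:tau}
\end{equation}
and
\begin{equation}
 F(\beta)=\alpha+\tfrac12\big[\beta^2-\rho(\beta-\tau_1)_+^2-(1-\rho)(\beta-\tau_2)_+^2\big].
 \label{eq:free}
\end{equation}

\begin{theorem}[Classical free energy]\label{thm:free}
For every fixed $\beta>0$, $d^{-1}\log\Z_d(\beta)\pto F(\beta)$.
\end{theorem}
The proof is in Appendix~\ref{app:free}. Put
\[
 \hc(\beta)=\frac{F(\beta)-\alpha_2}{\beta}.
\]
Theorem~\ref{thm:free} gives $d^{-1}\log[e^{-\beta X_*}D_d(\beta)]\pto\beta(\hc(\beta)-s)$. By \eqref{eq:mass}, count correction at a fixed $\beta$ retrieves if $s>\hc(\beta)$ and fails if $s<\hc(\beta)$. This identification of the explicit function $\hc$ as a threshold is our only use of Theorem~\ref{thm:free}.

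\section{One score level controls every temperature}
\begin{theorem}[Sharp threshold for count correction; Park]\label{thm:main}
In the model \eqref{eq:model}, with $c=\sqrt{2\alpha_1}$:
\begin{enumerate}
\item[(i)] $\hc(c)=c$, and $\hc(\beta)>c$ for every other $\beta>0$.
\item[(ii)] $\displaystyle\inf_{\beta>0}\frac{\log\Z_d(\beta)-\log m_d}{\beta d}\pto c$.
\item[(iii)] If $s<c$, then $\sup_{\beta>0}\ac(\beta)\pto0$. Hence every fixed or data-dependent temperature fails.
\item[(iv)] If $s>c$, then $\ac(c)\pto1$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea; complete proof in Appendix~\ref{app:main}]
For $t<c$, add up the fractions of tokens scoring at least $td$ in the different clusters. The sum $W$ diverges by \eqref{eq:cheb}, and $D_d(\beta)\ge We^{\beta td}$ for every $\beta$. The first moment of $D_d(c)$ supplies the opposite bound. Part (i) is a completed square in \eqref{eq:free}.
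\end{proof}
The variable $W$ does not involve $\beta$, so no uniform convergence is needed. Its divergence also covers inverse temperatures that tend to zero with $d$, where the factor $e^{\beta(td-X_*)}$ alone need not be large.

\paragraph{A finite-dimensional failure bound.} Suppose that $X_*=sd$, and let $\mu=M_d\Prob\{N(0,d)\ge sd\}$. Taking $t=s$ gives $\E W=\mu$ and $\ac(\beta)\le1/(1+W)$ for all $\beta$. Thus \eqref{eq:cheb} yields, in every dimension,
\[
 \Prob\Big\{\sup_{\beta>0}\ac(\beta)>\frac2\mu\Big\}\le\frac4\mu.
\]
For $0<s<c$ we have $\mu=e^{(c^2-s^2)d/2+o(d)}$, so both bounds are exponentially small.

\section{Averaging leaves a one-level model}
The competing operation replaces each cluster by its mean score $\bar X_a=m_d^{-1}\sum_jX_{aj}$. Set
\[
 \Z_d^{\mathrm{avg}}(\beta)=\sum_ae^{\beta\bar X_a},\qquad
 \am(\beta)=\frac1{1+e^{-\beta X_*}\Z_d^{\mathrm{avg}}(\beta)},\qquad
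 \hm(\beta)=\frac{f(\beta;\alpha_1,\rho)}\beta,
\]
and let $b_1=\sqrt{2\alpha_1/\rho}$. The next statement is \cite[Theorem~5]{park}.

\begin{theorem}[Separation from averaging; Park]\label{thm:avg}
Every score array satisfies $\Z_d^{\mathrm{avg}}\le D_d$ and $\am\ge\ac$. In the model \eqref{eq:model}, $d^{-1}\log\Z_d^{\mathrm{avg}}(\beta)\pto f(\beta;\alpha_1,\rho)$ for fixed $\beta>0$. Averaging therefore retrieves if $s>\hm(\beta)$ and fails if $s<\hm(\beta)$, where
\begin{equation}
 \hm(\beta)=\sqrt{2\rho\alpha_1}+\frac{\rho\,(b_1-\beta)_+^2}{2\beta}.
 \label{eq:havg}
\end{equation}
For $\sqrt{2\rho\alpha_1}<s<\sqrt{2\alpha_1}$, it retrieves at each fixed $\beta\ge b_1$, although $\sup_{\beta>0}\ac(\beta)\pto0$.
\end{theorem}
The cluster means are independent Gaussians, so the three estimates of Section~2 apply to them directly. Appendix~\ref{app:avg} gives the calculation.

\section{Which assumptions does the threshold need?}
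Parts (ii)--(iv) of Theorem~\ref{thm:main} use only the law of a single score and the independence of different clusters. Consider, then, $M_d=e^{\alpha_1d+o(d)}$ independent clusters of arbitrary deterministic sizes $m_{a,d}\ge1$, with any dependence inside each cluster. Define $\ac$ as in \eqref{eq:mass}, now with
\[
 D_d(\beta)=\sum_{a=1}^{M_d}\frac1{m_{a,d}}\sum_{j=1}^{m_{a,d}}e^{\beta X_{aj}}.
\]

\begin{theorem}[General independent clusters]\label{thm:general}
Suppose that every score has the law of a sum of $d$ independent copies of a centered variable $Y$, and that $\Lambda(\beta)=\log\E e^{\beta Y}$ is finite for some $\beta>0$. Then
\[
 \inf_{\beta>0}\frac{\log D_d(\beta)}{\beta d}\pto
 c_\Lambda:=\inf_{\beta>0}\frac{\alpha_1+\Lambda(\beta)}\beta.
\]
If $s<c_\Lambda$, then $\sup_{\beta>0}\ac(\beta)\pto0$. If $s>c_\Lambda$, then some $\beta>0$ satisfies $\alpha_1+\Lambda(\beta)<\beta s$, and every such fixed $\beta$ retrieves.
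\end{theorem}
The proof, in Appendix~\ref{app:general}, substitutes Cram\'er's theorem for the Gaussian tail estimate.

\paragraph{Singletons, deeper trees, and bounded increments.} Standard Gaussian $Y$ gives $c_\Lambda=c$. This covers the optimized count-correction threshold with hidden singletons \cite[Corollary~6]{park} and in deeper Gaussian trees \cite[Theorem~16]{park}. For the non-Gaussian trees of \cite[Theorem~17]{park}, take $Y$ to be the sum of one increment from each level. If $\beta_c>0$ solves $\beta_c\Lambda'(\beta_c)-\Lambda(\beta_c)=\alpha_1$, convexity gives $\alpha_1+\Lambda(\beta)\ge\beta\Lambda'(\beta_c)$, with equality at $\beta_c$. Hence $c_\Lambda=\Lambda'(\beta_c)$, the value found there. Theorem~\ref{thm:general} does not require such a solution. For example, uniform signs $Y=\pm1$ with $\alpha_1\ge\log2$ give $c_\Lambda=1$, and the infimum is not attained.

\paragraph{Limits of the argument.} Uniqueness of the best temperature does depend on the structure inside clusters. It fails for exact duplicates \cite[Appendix~H]{park}, so Theorem~\ref{thm:general} has no analogue of part (i). We do not revisit the auxiliary results of \cite{park} on $L^1$ convergence, participation, correlation comparison, or free energies and averaging in deeper trees. None of them is part of the main theorem.

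\section*{AI use statement}
This note, including its proofs, was written by an AI system. It has not been refereed or formally verified.

\appendix

\section{Count correction: complete proof}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Since $c^2=2\alpha_1$, formula \eqref{eq:free} reads
\[
 2\beta\big(\hc(\beta)-c\big)=(\beta-c)^2-\rho(\beta-\tau_1)_+^2-(1-\rho)(\beta-\tau_2)_+^2.
\]
Both $\tau_i$ exceed $c$. The right side therefore vanishes at $\beta=c$, and it is positive for $\beta\ne c$ because then $(\beta-\tau_i)_+<|\beta-c|$.

\emph{Two bounds on the denominator.} Fix $0<t<c$ and let
\[
 W=\sum_{a=1}^{M_d}\frac{\#\{j:X_{aj}\ge td\}}{m_d}.
\]
The summands are independent and lie in $[0,1]$. By \eqref{eq:gauss},
\[
 \E W=M_d\Prob\{X_{11}\ge td\}=e^{(c^2-t^2)d/2+o(d)}\longrightarrow\infty,
\]
so $W\pto\infty$ by \eqref{eq:cheb}. Discarding the tokens below level $td$ gives
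\begin{equation}
 D_d(\beta)\ge We^{\beta td}\qquad\text{for all }\beta>0.
 \label{eq:lower}
\end{equation}
In the other direction, $\E D_d(c)=M_de^{c^2d/2}$, so \eqref{eq:markov} gives
\begin{equation}
 D_d(c)\le e^{c^2d+o(d)}\quad\text{w.h.p.}
 \label{eq:upper}
\end{equation}

\emph{Part (ii).} We have $W\ge1$ w.h.p. By \eqref{eq:lower} and \eqref{eq:upper}, the infimum lies w.h.p. between $t$ and $c+o(1)$, and $t$ can be taken arbitrarily close to $c$.

\emph{Part (iii).} Choose $t$ with $\max(s,0)<t<c$. Then $X_*\le td$ w.h.p. On this event, \eqref{eq:lower} gives $\sup_{\beta>0}\ac(\beta)\le1/(1+W)$, which tends to zero in probability.

\emph{Part (iv).} By \eqref{eq:upper}, w.h.p. $e^{-cX_*}D_d(c)\le\exp\{cd\,(c-X_*/d+o(1))\}$. For $s>c$ this tends to zero in probability, so $\ac(c)\pto1$.
\end{proof}

\section{The fixed-temperature free energy: complete proof}\label{app:free}
\begin{proof}[Proof of Theorem~\ref{thm:free}]
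Let $u=\min(\beta,\tau_1)$ and $v=\min(\beta,\tau_2)$, so that $0<u\le v\le\beta$. Put
\[
 x=\rho u+(1-\rho)v,\qquad
 r_1=\alpha_1-\frac{\rho u^2}2,\qquad
 r_2=\alpha_2-\frac{(1-\rho)v^2}2.
\]
Expanding \eqref{eq:free} gives $F(\beta)=\beta x+r_1+r_2$. If $u<v$, then $u=\tau_1<\tau_2$; if $v<\beta$, then $(u,v)=(\tau_1,\tau_2)$. Hence \eqref{eq:tau} shows that
\begin{equation}
 r_1\ge0\ \text{ with equality if }u<v,\qquad
 r_1+r_2\ge0\ \text{ with equality if }v<\beta.
 \label{eq:slack}
\end{equation}

\emph{Upper bound.} For $y_i\ge0$ and $0<p\le1$ we have $(\sum y_i)^p\le\sum y_i^p$. Apply this across clusters with $p=u/\beta$ and inside each cluster with $p=v/\beta$. Independence and Jensen's inequality then give
\[
 \E\,\Z_d(\beta)^{u/\beta}
 \le\E\sum_ae^{uU_a}\Big(\sum_je^{vV_{aj}}\Big)^{u/v}
 \le M_de^{\rho u^2d/2}\big(m_de^{(1-\rho)v^2d/2}\big)^{u/v}.
\]
By \eqref{eq:markov}, w.h.p. $d^{-1}\log\Z_d(\beta)$ is at most $o(1)$ plus
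\[
 \beta x+\frac\beta ur_1+\frac\beta vr_2
 =F(\beta)+\Big(\frac\beta u-\frac\beta v\Big)r_1+\Big(\frac\beta v-1\Big)(r_1+r_2).
\]
The last two terms vanish by \eqref{eq:slack}.

\emph{Lower bound.} Fix $0<\theta<1$, and let $K$ count the clusters with $U_a\ge\theta\rho ud$. By \eqref{eq:gauss}, $\E K$ has exponential rate $(1-\theta^2)\alpha_1+\theta^2r_1>0$, so $K\ge\frac12\E K$ w.h.p. by \eqref{eq:cheb}. Condition on any values of $(U_a)_a$ for which this holds. The number of tokens in these $K$ clusters with $V_{aj}\ge\theta(1-\rho)vd$ is then binomial, with mean at least $e^{\kappa d+o(d)}$, where
\[
 \kappa=(1-\theta^2)\alpha+\theta^2(r_1+r_2)>0.
\]
By \eqref{eq:cheb} again, this number is w.h.p. at least half its conditional mean. Each such token scores at least $\theta xd$. Thus $d^{-1}\log\Z_d(\beta)\ge\kappa+\theta\beta x-o(1)$ w.h.p., and $\kappa+\theta\beta x\to F(\beta)$ as $\theta\uparrow1$.
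\end{proof}

\section{Averaging: complete proof}\label{app:avg}
\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Convexity gives $e^{\beta\bar X_a}\le m_d^{-1}\sum_je^{\beta X_{aj}}$, which proves the two deterministic inequalities.

The $\bar X_a$ are independent $N(0,w_dd)$ variables with $w_d=\rho+(1-\rho)/m_d\to\rho$. Put $u=\min(\beta,b_1)$ and $r=\alpha_1-\rho u^2/2$. Then $f(\beta;\alpha_1,\rho)=\beta\rho u+r$, and $r\ge0$ with equality if $u<\beta$. For $0<\theta<1$, apply \eqref{eq:cheb} to $\#\{a:\bar X_a\ge\theta\rho ud\}$, whose mean has exponential rate $(1-\theta^2)\alpha_1+\theta^2r>0$. Also apply \eqref{eq:markov} to $\sum_ae^{u\bar X_a}$, which dominates $\Z_d^{\mathrm{avg}}(\beta)^{u/\beta}$. Together these give, w.h.p.,
\[
 (1-\theta^2)\alpha_1+\theta^2r+\theta\beta\rho u-o(1)
 \le\frac1d\log\Z_d^{\mathrm{avg}}(\beta)
 \le\beta\rho u+\frac\beta ur+o(1).
\]
Since $\beta r/u=r$, letting $\theta\uparrow1$ proves convergence. Consequently $(\beta d)^{-1}\log[(1-\am)/\am]\pto\hm(\beta)-s$, which gives retrieval and failure. Substituting $\alpha_1=\rho b_1^2/2$ in \eqref{eq:rem} gives \eqref{eq:havg}. The last assertion follows from \eqref{eq:havg} and Theorem~\ref{thm:main}(iii).
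\end{proof}

\section{General independent clusters: complete proof}\label{app:general}
We use Cram\'er's theorem in the form proved in \cite{cp}. If $S_d$ is a sum of $d$ independent copies of a real variable $Y$, and $\Lambda(\beta)=\log\E e^{\beta Y}\in(-\infty,\infty]$, then for every $t\in\R$,
\[
 \frac1d\log\Prob\{S_d\ge td\}\longrightarrow-I(t),\qquad
 I(t)=\sup_{\beta\ge0}\{\beta t-\Lambda(\beta)\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Centering and Jensen's inequality give $\Lambda\ge0$, so $0\le c_\Lambda<\infty$. Fix $t<c_\Lambda$. If $t\le0$, then $I(t)=0$. If $t>0$, then for all $\beta\ge0$,
\[
 \beta t-\Lambda(\beta)\le\frac t{c_\Lambda}\big(\beta c_\Lambda-\Lambda(\beta)\big)\le\frac t{c_\Lambda}\,\alpha_1.
\]
In both cases $I(t)<\alpha_1$. The sum $W=\sum_am_{a,d}^{-1}\#\{j:X_{aj}\ge td\}$ therefore has mean $e^{(\alpha_1-I(t))d+o(d)}\to\infty$. Its summands are independent and lie in $[0,1]$, so $W\pto\infty$ by \eqref{eq:cheb}. The bound \eqref{eq:lower} still holds. It shows that the empirical infimum is at least $t$ w.h.p. When $s<t<c_\Lambda$, it also gives $\sup_{\beta>0}\ac(\beta)\le1/(1+W)$ w.h.p., proving failure.

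For each fixed $\beta>0$ with $\Lambda(\beta)<\infty$, we have $\E D_d(\beta)=M_de^{\Lambda(\beta)d}$. By \eqref{eq:markov},
\[
 \frac{\log D_d(\beta)}{\beta d}\le\frac{\alpha_1+\Lambda(\beta)}\beta+o(1)\quad\text{w.h.p.}
\]
Choosing $\beta$ to bring the ratio on the right arbitrarily close to $c_\Lambda$ completes the proof of convergence. If that ratio is less than $s$, then $e^{-\beta X_*}D_d(\beta)\pto0$, so $\ac(\beta)\pto1$.
\end{proof}

\end{document}
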